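# Ensemble Estimation of Latent Correlations with Many Ordinal Levels: A Phase Transition and Efficient Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Ning (2019) estimate the latent correlation of two ordinal variables by binarizing them at every level and combining the resulting estimators. We ask what happens when the number of levels $K$ grows. The simple average ensemble has a phase transition when the absolute correlation $\rho$ crosses $1/2$. Below this value it is root-$n$ consistent. Above it, the error grows polynomially in $K$ until it reaches $n^{-(1-\rho)+o(1)}$, and no correction of empty cells helps. We find the exact limit, including the critical case. The likelihood-weighted ensemble keeps the root-$n$ rate for $K=o(\sqrt n)$, but its limit always contains additional independent noise. Finally, we propose to weight each binarization by the number of observations adjacent to it. This ensemble is asymptotically as accurate as the sample correlation of the latent Gaussian data, also in high dimensions.

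## 1 Introduction

Latent Gaussian copula models are a standard way to learn graphs from non-Gaussian data. Rank-based estimators of the latent correlation matrix were developed for continuous variables by Liu et al. (2012) and for binary variables by Fan et al. (2017). Feng and Ning (2019) reduce ordinal variables to the binary case. They compute one base estimator for each pair of binarizations and combine these with uniform or likelihood weights.

Their theory assumes bounded cutoffs, which for levels of comparable frequency means a bounded number of levels. A finer scale carries more information and supplies more base estimators, so one might expect the ensemble to approach the accuracy of continuous data. However, a finer scale also supplies binarizations with almost empty cells. In this paper we determine which effect prevails.

We make three contributions. (1) For the simple average we find a transition at absolute correlation $1/2$, the error exponent above it for every growth rate of $K$, and the limit when $K$ is large. (2) We derive the limit law of the likelihood-weighted ensemble and show that it is inefficient at every correlation. (3) We give tuning-free convex weights that are efficient at every correlation, with an expansion that supports high-dimensional edge tests.

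Weighted means of tetrachoric correlations go back to Ritchie-Scott (1918), and Olsson (1979) developed likelihood estimation for a fixed table. Brown and Benedetti (1977) and Savalei (2011) studied small and empty cells numerically. The high-dimensional guarantees of Quan et al. (2018), Feng and Ning (2019) and Göbler et al. (2022) assume bounded cutoffs. For continuous data, the efficiency bound is known (Klaassen and Wellner, 1997; Hoff et al., 2014). Our results cover the range between a fixed table and continuous data, where to our knowledge these ensembles have not been analyzed.

Several ingredients are classical. Our weights differ from uniform weights as the independence statistic of Hoeffding (1948) differs from that of Blum et al. (1961). We use Gaussian tail estimates of the kind in Savage (1962) and Ledford and Tawn (1996). Our lower bound uses the antichain method of Erdős (1945), as applied to monotone functions by Aizenman et al. (2009).

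Section 2 describes the model and section 3 the estimators. Section 4 states the results, and section 5 illustrates them. All proofs are in the supplementary material.

## 2 Background

### 2.1 Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $z=(x,y)$, let $f(z;r)$ and $\Phi_2(z;r)$ be their bivariate versions with correlation $r$, so that $\partial_r\Phi_2=f$. Put $g(z)=\phi(x)\phi(y)$ and $\langle z\rangle=1+|z|$. We write $P_n$ for the empirical measure and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Positive constants $c,C$ may change between lines.

### 2.2 Latent Gaussian Copula Model

We use the ordinal part of the model of Feng and Ning (2019), with the monotone transformations absorbed into the cutoffs.

**Definition 1.** Let $\boldsymbol Z\sim N_d(0,\boldsymbol\Sigma)$ with $\Sigma_{jj}=1$. We observe $n$ independent copies of $\boldsymbol X$, where
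$$X_j=\sum_{p=1}^{K-1}\mathbb 1(Z_j>\Delta_j^{(p)})$$
for unknown increasing cutoffs $\Delta_j^{(p)}$. The latent graph is the support of $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$.

The number $K$ and the cutoffs may depend on $n$. When discussing one pair, we label it $(1,2)$ and write $\theta=\Sigma_{12}$, $\rho=|\theta|$ and $f(z)=f(z;\theta)$. The cutoffs divide the plane into $K^2$ *cells*. A *cut* is a point $z=(\Delta_1^{(p)},\Delta_2^{(q)})$. Its four *quadrants* define a $2\times2$ table.

## 3 Methodology

### 3.1 The Base Estimators

At a cut $z$, estimate $x$ by $\hat x=\Phi^{-1}\{P_n(Z_1\le x)\}$, and define $\hat y$ and $\hat z$ likewise. The base estimator $\hat R(z)$ inverts Kendall's $\tau$ of the binarized data. Equivalently, take any quadrant, with count $N$ and marginal frequencies $\hat u,\hat v$. Then $\hat R(z)$ solves
$$P(\hat z;r)=\frac{N-\hat u\hat v}{n-1},\tag{1}$$
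where $P(z;r)$ is the probability of that quadrant at $z$ under correlation $r$.

If no quadrant is empty, (1) has a unique root in $(-1,1)$. Otherwise the value is set by a *zero-cell rule*, which may be any function of the $2\times2$ table with values in $[-1,1]$. The *clipping rule* returns $1$ or $-1$ when Kendall's $\tau$ lies above or below its attainable range. Adding $1/2$ to empty counts gives another rule.

The influence function of $\hat R(z)$ is
$$\psi_z=\frac{\mathbb 1(Z_1\le x,Z_2\le y)-\Phi_2(z;\theta)-\alpha_1U(x)-\alpha_2V(y)}{f(z)}.\tag{2}$$
Here $U(x)=\mathbb 1(Z_1\le x)-\Phi(x)$ and $V(y)=\mathbb 1(Z_2\le y)-\Phi(y)$, while $\alpha_1=\mathbb P(Z_2\le y\mid Z_1=x)$ and $\alpha_2=\mathbb P(Z_1\le x\mid Z_2=y)$.

### 3.2 Three Ensembles

The first two examples are those of Feng and Ning (2019).

**Example 1. Simple Average Ensemble.** $\hat R^S$ is the mean of $\hat R(z)$ over all cuts.

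**Example 2. Data Adaptive Ensemble.** $\hat R^A$ uses weights proportional to $\exp\{l(\hat R(z))\}$, where $l$ is the log likelihood of the $K\times K$ table with estimated cutoffs.

**Example 3. Frequency Ensemble.** Let $B_z$ be the union of the four cells meeting at $z$. We propose
$$\hat R^F=\frac{\sum_zP_n(B_z)\hat R(z)}{\sum_zP_n(B_z)}.$$

On a fine equiprobable scale, Example 1 integrates the base estimators against the product density $g$. Example 3 integrates them against the joint density $f$.

## 4 Theoretical properties

We work throughout under two assumptions.

**Assumption 1.** $|\Sigma_{jk}|\le1-\delta$ for all $j\ne k$ and a constant $\delta>0$.

**Assumption 2.** $3\le K\le n$, and every level has probability between $1/(AK)$ and $A/K$ for a constant $A\ge1$.

Assumption 2 replaces boundedness of the cutoffs. We call the levels *equiprobable* if $A=1$. In Theorems 1–3, $\theta$ is fixed.

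Our benchmark is the sample correlation of the latent data. Its influence function is $\psi^*=Z_1Z_2-\theta(Z_1^2+Z_2^2)/2$. Its variance $(1-\theta^2)^2$ is the semiparametric bound for continuous margins (Klaassen and Wellner, 1997). The following identity motivates Example 3.

**Proposition 1.** $\int\psi_zf(z)\,dz=\psi^*$.

**Theorem 1.** Let $\rho>1/2$ and $K\to\infty$. Put
$$K_*=\min\{K,n^{(1-\rho)/2}\},\qquad\gamma=\frac{2\rho-1}{1-\rho}.$$
For every zero-cell rule and every $\epsilon>0$,
$$\mathbb P\big(K_*^{\gamma-\epsilon}\le\sqrt n\,|\hat R^S-\theta|\le K_*^{\gamma+\epsilon}\big)\to1.$$

Thus root-$n$ consistency fails however slowly $K$ grows. To see the origin of the exponent, consider an extreme cut. It has weight about $K^{-2}$, while its rare quadrant has probability about $K^{-2/(1-\rho)}$. It therefore contributes noise of order $K^\gamma/\sqrt n$.

For the exact limits, define $r_n=n^{-(1-\rho)}(\log n)^{1/2-\rho}$ and
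$$b(\rho)=\Gamma(2-\rho)\sqrt{\frac{1-\rho^2}{2\pi\rho}}\left(2\pi\sqrt{\frac{1+\rho}{1-\rho}}\right)^{1-\rho}.$$

**Theorem 2.** Let the levels be equiprobable and $K\to\infty$. For $\rho\le1/2$, the integral $\Psi=\int\psi_zg(z)\,dz$ converges in $L^2$. Put $\sigma^2=\mathbb E\Psi^2$.

(a) If $\rho<1/2$, then $\sqrt n(\hat R^S-\theta)\to_dN(0,\sigma^2)$ for every zero-cell rule.

For the remaining cases, use the clipping rule and suppose $K\ge n^{(1-\rho)/2+\epsilon}$ for some $\epsilon>0$.

(b) If $\rho=1/2$, then $\sqrt n(\hat R^S-\theta)\to_dN\big(\operatorname{sign}(\theta)\,3^{3/4}\sqrt{2\pi}/4,\ \sigma^2\big)$.

(c) If $\rho>1/2$, then $(\hat R^S-\theta)/r_n\to_p\operatorname{sign}(\theta)\,b(\rho)$.

At $\theta=0$ we have $f=g$, so the simple average is efficient there. In case (c), by contrast, its leading error is deterministic. Likelihood weights restore the rate but not efficiency.

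**Theorem 3.** Let the levels be equiprobable, $K\to\infty$ and $K^2=o(n)$. Let $D$ be the continuous centered Gaussian field with the covariance of $(\psi_z-\psi^*)_z$, and put $I=(1+\theta^2)/(1-\theta^2)^2$. For every zero-cell rule,
$$\sqrt n(\hat R^A-\theta)\to_dY+\xi,\qquad\xi=\frac{\int De^{-ID^2/2}g\,dz}{\int e^{-ID^2/2}g\,dz},$$
where $Y\sim N(0,(1-\theta^2)^2)$ is independent of $\xi$. The variable $\xi$ is symmetric and is not almost surely zero.

The frequency ensemble has neither defect. Let $\hat{\boldsymbol R}^F$ be its matrix version with unit diagonal, and put $\Lambda=\log(nd)$.

**Theorem 4.** Suppose $\Lambda^{24}=o(n)$, and use any zero-cell rule. There are centered functions $\Psi_{jk}$ of $(X_j,X_k)$, with $\|\Psi_{jk}\|_2\le C$ and $|\Psi_{jk}|\le C\log K$, such that for large $n$, with probability at least $1-(nd)^{-1}$,
$$\max_{j\ne k}|\hat R^F_{jk}-\Sigma_{jk}-P_n\Psi_{jk}|\le C\Lambda^{12}/n.$$
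Hence $\|\hat{\boldsymbol R}^F-\boldsymbol\Sigma\|_{\max}=O_p(\sqrt{\log d/n})$, uniformly in $K$. If $K\to\infty$, then also $\max_{j\ne k}\|\Psi_{jk}-\psi_{jk}^*\|_2\to0$.

We have not optimized the powers of $\Lambda$. For the pseudo-score test of $H_0:\Omega_{jk}=0$, put $\boldsymbol v=\boldsymbol\Omega\boldsymbol e_j/\Omega_{jj}$ and $\boldsymbol\beta=\boldsymbol\Omega\boldsymbol e_k$.

**Corollary 1.** In Theorem 4, let $K\to\infty$ and let the columns of $\boldsymbol\Omega$ have bounded $\ell_1$ norms. Suppose $\hat{\boldsymbol v}$ and $\hat{\boldsymbol\beta}$ have $\ell_1$ errors $o_p((\log d)^{-1/2})$, that $\hat\beta_j=0$, and that $(\hat{\boldsymbol v}-\boldsymbol v)^T\boldsymbol\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)=o_p(n^{-1/2})$. Under $H_0$,
$$\sqrt{n\Omega_{jj}/\Omega_{kk}}\;\hat{\boldsymbol v}^T(\hat{\boldsymbol R}^F\hat{\boldsymbol\beta}-\boldsymbol e_k)\to_dN(0,1).$$

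The pseudo-score thus has the same asymptotic variance as if the latent data were observed.

## 5 Numerical illustration

The following examples are direct calculations; we report no simulations.

The threshold $n^{(1-\rho)/2}$ is small. At $\rho=0.8$ it equals $n^{0.1}$, and $\gamma=3$. With seven equiprobable levels, the largest cutoff is $a\approx1.068$. The rare quadrant at $(a,-a)$ has probability at most $f(a,-a)(1-\rho)^2/a^2<3.2\times10^{-5}$. Even at $n=10{,}000$ it is empty with probability above $0.7$.

The bias also reaches absent edges. Consider the chain with $\Sigma_{12}=\Sigma_{23}=\rho>1/2$ and $\Sigma_{13}=\rho^2$, with $K\ge n^{1/3}$ equiprobable levels and clipping. Write $\boldsymbol E=\hat{\boldsymbol R}^S-\boldsymbol\Sigma$. At the true parameters, the pseudo-score for the true hypothesis $\Omega_{13}=0$ is
$$\frac{E_{13}-\rho E_{12}-\rho E_{23}}{1-\rho^2}=-\frac{2\rho\,b(\rho)+o_p(1)}{1-\rho^2}\,r_n$$
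by Theorem 2. It diverges after multiplication by $\sqrt n$.

## 6 Conclusion

With many levels, the ensemble weights determine both the rate and the limit law. Uniform weights lose the root-$n$ rate above correlation $1/2$, likelihood weights add noise, and frequency weights attain the continuous-data bound. We have not treated strongly unbalanced levels, ordinal-by-continuous entries, or likelihood weights beyond $K=o(\sqrt n)$.

## Supplementary material

### A.1 Preliminaries

Reversing the levels of one variable lets us assume $\theta=\rho\ge0$. In A.2–A.4 we take $d=2$, and constants may depend on $\theta$. Elsewhere they depend only on $\delta$ and $A$. Let $\mu$ be the uniform distribution on the cuts, and put $L(z)=P_n\psi_z$. In the coordinates $a=(x-y)/2$ and $w=(x+y)/2$,
$$f=\frac{e^{-Q}}{2\pi\sqrt{1-\rho^2}},\qquad Q=\frac{a^2}{1-\rho}+\frac{w^2}{1+\rho},\qquad g\,dz=\frac{e^{-a^2-w^2}}{\pi}\,da\,dw.\tag{3}$$

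**Proof of Proposition 1.** Rewrite (2) as
$$f\psi_z=UV-\{\Phi_2-\Phi(x)\Phi(y)\}-\{\alpha_1-\Phi(y)\}U-\{\alpha_2-\Phi(x)\}V.$$
The product $UV$ integrates to $Z_1Z_2$. The first bracket integrates to $\theta$ by Hoeffding's covariance identity. Also $\int\{\alpha_1-\Phi(y)\}dy=-\theta x$ and $\int xU(x)dx=(1-Z_1^2)/2$. The last term is symmetric, and summing gives $\psi^*$. ∎

**Lemma 1.** The smallest quadrant probability $m(z)$ satisfies $cf(z)\langle z\rangle^{-2}\le m(z)\le Cf(z)$.

*Proof.* Every quadrant contains a square of side $1/\langle z\rangle$ on which $f\ge cf(z)$. In one quadrant, all displacements $h$ satisfy $\nabla Q(z)\cdot h\ge0$, so $Q(z+h)\ge Q(z)+Q(h)$. Integrating gives the upper bound. ∎

Let $\varepsilon(z)$ be $(nm)^{-1/2}$ plus the largest absolute relative error of the four quadrant frequencies. Then $\mathbb E\varepsilon\le5(nm)^{-1/2}$.

**Lemma 2.** We have
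$$|\hat R(z)-\theta|\le C\langle z\rangle^8\varepsilon,\qquad|L(z)|\le C\langle z\rangle^4\varepsilon,\qquad\|\psi_z\|_2\le C\langle z\rangle^5f^{-1/2}.$$
If $\varepsilon\le c\langle z\rangle^{-8}$, then no quadrant is empty and $|\hat R(z)-\theta-L(z)|\le C\langle z\rangle^{12}\varepsilon^2$.

*Proof.* Use the smallest quadrant in (1). For $|z'-z|\le1$ and $|r|\le1-\delta/2$, the first two derivatives of $\log P(z';r)$ are built from conditional moments, given the quadrant, of total degree at most four. The quadrant has probability at least $e^{-C\langle z\rangle^2}$, so these derivatives are $O(\langle z\rangle^4)$. The gradient in $z'$ is likewise $O(\langle z\rangle)$. Moreover, $|\partial_r\log P(z;\theta)|=f/m\ge c$.

For $x\le0$ we have $\hat x=\Phi^{-1}\{\Phi(x)(1+e)\}$ with $|e|\le\varepsilon$. By Mills' inequality, this function of $e$ has bounded first and second derivatives on $|e|\le1/2$. The case $x>0$ and the other coordinate are symmetric.

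Suppose $\varepsilon\le c\langle z\rangle^{-8}$. Equation (1) becomes
$$\log P(\hat z;\hat R)=\log m+e_0+O(\varepsilon^2),$$
where $e_0$ is the relative error of the smallest quadrant. The derivative in $r$ stays bounded away from zero within distance $c'\langle z\rangle^{-4}$ of $(z,\theta)$. Monotonicity in $r$ therefore gives $|\hat R-\theta|\le C\langle z\rangle^4\varepsilon$, and Taylor's theorem gives the stated remainder.

The linear term is $L(z)$, since the four versions of (1) are equivalent. It is a combination of the four relative errors with coefficients $O(\langle z\rangle^4)$. With Lemma 1, this gives the bounds on $L$ and $\psi_z$. Finally, the bound on $|\hat R-\theta|$ is trivial if $\varepsilon>c\langle z\rangle^{-8}$. ∎

**Lemma 3.** All cutoffs have absolute value at most $\sqrt{2\log(AK)}$. Every bounded cell has sides $O((\log K)^{-1/2})$, and $f$ and $g$ vary on it by bounded factors. Moreover,
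$$\mathbb P(B_z)\le\frac{Cf(z)}{K^2g(z)}.\tag{4}$$

*Proof.* The first claim follows from $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. The others are immediate for bounded $K$. For large $K$, the extreme cutoffs are $\pm(1+o(1))\sqrt{2\log K}$, where $\phi\asymp\sqrt{\log K}/K$. This bounds the sides. The gradients of $\log f$ and $\log g$ are $O(\sqrt{\log K})$ on bounded cells, which proves the second claim.

A bounded side at $x$ has length of order $1/(K\phi(x))$. Along an unbounded side, the outward derivative of $Q$ is at least $c\sqrt{\log K}$, because $\rho\le1-\delta$. By convexity of $Q$, integration in that direction contributes at most $C/\sqrt{\log K}\asymp1/(K\phi(x))$. This proves (4). ∎

Each cut adjoins a bounded cell of $g$-mass $\asymp K^{-2}$. Lemma 3 therefore bounds sums against $\mu$ of expressions in $f$, $g$ and $\langle z\rangle$ by constant multiples of the corresponding integrals against $g$ over the bounded cells. Restrictions on $f$ change by constant factors in this comparison. We use it without further comment.

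For a constant $\kappa\ge11$, let $\mathcal R$ be the set of cuts with $nf\ge\Lambda^\kappa$. Since $\langle z\rangle^2\le C\Lambda$, Bernstein's inequality and a union bound give an event $\mathcal E$, of probability at least $1-(nd)^{-4}$, on which $\varepsilon^2\le C\Lambda^2/(nf)$ throughout $\mathcal R$. For large $n$, Lemma 2 gives on $\mathcal E$
$$|\hat R(z)-\theta-L(z)|+L(z)^2\le\frac{C\Lambda^8}{nf(z)},\qquad z\in\mathcal R.\tag{5}$$

### A.2 Proof of Theorem 1

**Upper bound.** By Lemmas 1–3,
$$\mathbb E|\hat R^S-\theta|\le C\int_{|a|\le\sqrt{2\log(AK)}}\min\{1,\langle z\rangle^9(nf)^{-1/2}\}\,g\,dz.$$
Split the integral at $|a|=a_*=\sqrt{2\log(AK_*)}$. By (3), the inner part is at most $Cn^{-1/2}a_*^{10}e^{\gamma a_*^2/2}=n^{-1/2}K_*^{\gamma+o(1)}$. The outer part is absent if $K_*=K$. Otherwise it is at most $K_*^{-2}=n^{-1/2}K_*^\gamma$. Markov's inequality gives the upper bound.

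**Lower bound.** We use exchanges of coordinates that leave every table with an empty quadrant unchanged. Fix a small $\eta>0$ and put $a_0=\sqrt{2(1-\eta)\log K_*}$. Let $S'\subset S$ be the axis-parallel squares of sides $2$ and $4$ centered at $(a_0,-a_0)$. On $S$,
$$f=f_0K_*^{o(1)},\qquad f_0=K_*^{-2(1-\eta)/(1-\rho)}\ge n^{-1+\eta}.$$
Thus all cuts in $S$ lie in $\mathcal R$ for large $n$. Also $\mu(S')=K_*^{-2(1-\eta)+o(1)}$.

Pair the latent observations in $S$ in order of their indices. Call a pair *wide* if the rectangle it spans contains $S'$. Each pair is wide independently with probability $K_*^{-o(1)}$. With probability tending to one there are therefore at least $nf_0K_*^{-o(1)}$ wide pairs.

Condition on everything except the assignment of the two second coordinates within each wide pair. These pairs are then independently concordant or discordant, with odds between $1$ and $\exp\{16\rho/(1-\rho^2)\}$. Each such choice is a mixture that uses a fair coin with probability at least $c$. Condition also on which coins are fair and on the outcomes of the others. With probability tending to one, $M\ge nf_0K_*^{-o(1)}$ fair coins remain.

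Switching a pair from discordant to concordant preserves all margins and all tables at cuts outside $S$. It cannot decrease a lower-left count, and it increases that count by one at every cut in $S'$.

Consider two configurations in $\mathcal E$, the second obtained from the first by at least $\ell$ switches. Neither has an empty quadrant at a cut in $S$. In both, $\hat R(z)-\theta$ and $\hat z-z$ are uniformly $o(1)$ there. By (1) and the mean value theorem, their values of $\hat R^S$ differ by at least $\ell t_n$, where
$$t_n=\frac{\mu(S')}{nf_0}K_*^{-o(1)}.$$

Hence the configurations in $\mathcal E$ with $|\hat R^S-\theta|<\ell t_n/2$ contain no chain of $\ell+1$ elements. A family of subsets of an $M$-set without such a chain has at most $\ell\binom M{\lfloor M/2\rfloor}$ members (Erdős, 1945). Its conditional probability is thus at most $C\ell/\sqrt M$.

Take $\ell=\lfloor\sqrt{nf_0}\,K_*^{-\eta/2}\rfloor$. The probability tends to zero, and
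$$\sqrt n\,\ell t_n=K_*^{(1-\eta)\gamma-\eta/2+o(1)}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 2

**Step 1: the linear term for $\rho\le1/2$.** We show that $\sum_{\mathcal R}\mu(z)\psi_z\to\Psi$ in $L^2$. This implies
$$\sqrt n\sum_{\mathcal R}\mu(z)L(z)\to_dN(0,\sigma^2).\tag{6}$$
The map $z\mapsto\psi_z$ is continuous in $L^2$, and $\mu$ converges weakly to $g\,dz$. It suffices to show that the contribution of $|z|>T$ vanishes uniformly as $T\to\infty$, for both the sum and the integral. For $\rho<1/2$, this follows from Lemma 2 and $\int\langle z\rangle^5gf^{-1/2}<\infty$.

For $\rho=1/2$ we have $gf^{-1/2}\propto e^{-2w^2/3}$, so the same argument covers $|w|>|a|/2$. By symmetry, it remains to treat $|w|\le a/2$, where $x>0>y$. Up to centering,
$$f\psi_z=-\mathbb 1(Z_1>x,Z_2\le y)+\alpha_1\mathbb 1(Z_1>x)+(1-\alpha_2)\mathbb 1(Z_2\le y).$$
Mills' inequality gives $\alpha_1/f\le C/\phi(x)$ and $(1-\alpha_2)/f\le C/\phi(y)$. The last two terms of $\psi_z$ thus have norms at most $C\phi(x)^{-1/2}$ and $C\phi(y)^{-1/2}$, which are integrable against $g$.

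The contribution of the first term vanishes unless $Z=(Z_1,Z_2)$ satisfies $Z_1>0>Z_2$ and $|Z|>T$. Compare each cut with its adjacent cell towards the origin. The contribution is then at most
$$C\int_0^{Z_1}\!\int_{Z_2}^0\frac gf\,dy\,dx\le\frac{C\,g(Z)}{|Z|^2f(Z)}$$
in absolute value. For this inequality, note that $g/f\propto\exp\{(x^2+y^2)/6+2x|y|/3\}$. The exponent has derivatives at least $(x+|y|)/3$ in both $x$ and $|y|$. Moving from $Z$ towards the axes by $(h_1,h_2)$ therefore lowers it by at least $|Z|(h_1+h_2)/6$.

The squared norm of this contribution is at most
$$C\int_{|z|>T}|z|^{-4}\frac{g^2}f\,dz=C\int_{|z|>T}|z|^{-4}e^{-4w^2/3}dz,$$
which tends to zero. This proves (6).

**Step 2: part (a).** Choose $t\in(1/2,1-\rho)$, so that $\int gf^{-t}<\infty$. By (5), on $\mathcal E$ the difference between $\hat R^S-\theta$ and $\sum_{\mathcal R}\mu L$ is at most
$$C\sum_z\mu(z)\min\{1,\Lambda^\kappa/(nf)\}\le C(\Lambda^\kappa/n)^t=o(n^{-1/2}).$$

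**Step 3: localization for $\rho\ge1/2$.** For every real $s$, we have $\int_{a^2\ge s}e^{-a^2}da\le\sqrt\pi e^{-s}$. Hence (3) gives
$$\int_{f\le u}g\,dz\le Cu^{1-\rho}\int e^{-2\rho w^2/(1+\rho)}dw\le Cu^{1-\rho}.\tag{7}$$
Dyadic summation gives $\int_{f\ge u}gf^{-t}\le Cu^{1-\rho-t}$ for $t>1-\rho$.

The remainders in (5) therefore contribute $O(n^{-(1-\rho)}\Lambda^{8-\kappa\rho})$. If $\rho>1/2$, Lemma 2 shows that $\sum_{\mathcal R}\mu L$ has norm $O(n^{-(1-\rho)}\Lambda^{5/2-\kappa(\rho-1/2)})$. Both are $o(r_n)$ for large $\kappa$.

Let $\mathcal F$ be the set of cuts with
$$a>0,\qquad|w|\le\Lambda^{1/4},\qquad\Lambda^{-\kappa}\le nf<\Lambda^\kappa.$$
By (7), and its version with the $w$-integral restricted, the cuts outside $\mathcal R\cup\mathcal F\cup(-\mathcal F)$ have mass $o(r_n)$ for large $\kappa$. By symmetry and (6), parts (b) and (c) reduce to
$$r_n^{-1}\sum_{\mathcal F}\mu(z)\{\hat R(z)-\rho\}\to_pb(\rho)/2.\tag{8}$$

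**Step 4: coordinates on $\mathcal F$.** Here $a^2\sim(1-\rho)\log n$. Let $P$ and $N(z)$ refer to the quadrant $\{Z_1>x,Z_2\le y\}$. At its corner, the two outward derivatives of $-\log f(z;r)$ are $a/(1-r)\pm w/(1+r)$. Rescaling the integration variables by these derivatives gives
$$P(z;r)\sim f(z;r)(1-r)^2/a^2,\tag{9}$$
uniformly for $r$ near $\rho$ and $z$ within distance one of $\mathcal F$.

Put $s=n(1-\rho)f(z)/\log n$, so that $\mathbb EN(z)\sim s$. Changing variables in (3) yields
$$g\,dz\sim c_\rho r_n\,s^{-\rho}e^{-2\rho w^2/(1+\rho)}ds\,dw,\qquad c_\rho=\frac{\sqrt{1-\rho}}{2\pi}\left(2\pi\sqrt{\frac{1+\rho}{1-\rho}}\right)^{1-\rho}.\tag{10}$$
Near $\mathcal F$, both $\phi(x)$ and $\phi(y)$ equal $n^{-(1-\rho)/2+o(1)}$. The cells there have sides at most $n^{-\epsilon+o(1)}$, so $\log s$ and $w$ vary by $o(1)$ on each cell. Thus (10) also evaluates the Riemann sums below.

**Step 5: nonempty quadrants.** The marginal probabilities of our quadrant are $n^{-(1-\rho)/2+o(1)}\ge n^{-1/4-o(1)}$. By Bernstein's inequality, with probability tending to one, $|\hat z-z|\le n^{-1/3}$ and $\hat u\hat v\le n^{-c}$ throughout $\mathcal F$.

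By (9), $\partial_r\log P\le-c\Lambda$ near $r=\rho$. When $N\ge1$, equation (1) therefore gives
$$|\hat R(z)-\rho|\le C\Lambda^{-1}\{|\log(N/\mathbb EN)|+n^{-c}\}.$$
This follows from monotonicity when the right side is small, and from boundedness otherwise.

A binomial variable with mean $\lambda$ satisfies
$$\mathbb E[|\log(N/\lambda)|;N\ge1]\le C\min(1,\lambda^{-1/2}).$$
For $\lambda\le1$, bound the logarithm by $N\{1+\log(1/\lambda)\}$. For $\lambda>1$, use $|\log t|\le|t-1|/\sqrt t$, Cauchy–Schwarz, and $\mathbb E[N^{-1};N\ge1]\le2/\lambda$. By (10), nonempty quadrants contribute $O_p(\log\Lambda/\Lambda)$ to (8).

**Step 6: empty quadrants.** If $N(z)=0$, clipping gives the error $1-\rho$. Since $\mathbb P(N(z)=0)=e^{-s(1+o(1))}$, formula (10) gives
$$r_n^{-1}\,\mathbb E\mu\{z\in\mathcal F:N(z)=0\}\to c_\rho\Gamma(1-\rho)\sqrt{\frac{\pi(1+\rho)}{2\rho}}=\frac{b(\rho)}{2(1-\rho)}.$$

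It remains to prove concentration. At an arbitrarily small cost in this expectation, restrict to $1/T\le s\le T$ and $|w|\le T$. In this window, $a$ varies by $o(1)$.

Take two cuts in the window with $w'-w\ge\eta>0$. Their quadrants intersect in the quadrant at $(x',y)$, whose $a$-coordinate is at least $a+\eta/2-o(1)$. By (9), the intersection has probability $o(1/n)$. The two emptiness indicators therefore have covariance $o(1)$, uniformly.

Pairs with $|w'-w|<\eta$ have product mass $O(\eta r_n^2)$. Letting $\eta\downarrow0$ shows that the variance of the empty mass in the window is $o(r_n^2)$. Chebyshev's inequality proves (8). Finally, $b(1/2)=3^{3/4}\sqrt{2\pi}/4$. ∎

### A.4 Proof of Theorem 3

We work on the event that all marginal level frequencies have relative error at most $n^{-1/5}$. Its probability tends to one. On it, Lemma 3 applies to the estimated cutoffs, and $|\hat z-z|\le Cn^{-1/5}$. Fix a compact interval $J\subset(-1,1)$ with $\theta$ in its interior. Put $Y_n=\sqrt nP_n\psi^*$ and $I(r)=(1+r^2)/(1-r^2)^2$.

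**Step 1: the score.** Let $\hat p$ be the observed table of frequencies, and let $\hat\pi(r)$ be the model table with estimated cutoffs. They have the same margins, and the cell scores $\partial_r\log\hat\pi(r)$ have mean zero under $\hat\pi(r)$. Summing by parts twice gives
$$l'(r)/n=\sum_z\omega(z;r)\{P_n(Z_1\le x,Z_2\le y)-\Phi_2(\hat z;r)\},\tag{11}$$
where $\omega(z;r)$ is the mixed difference of the four cell scores around $z$. We claim that, uniformly for $r\in J$,
$$K^2g(z)|\omega(z;r)|\le C\langle z\rangle^C,\qquad K^2g(z)\omega(z;r)\to I(r)\ \text{ on compact sets}.\tag{12}$$

To see this, parametrize a bounded cell by the unit square. Its score is a smooth function of its four endpoints. The derivatives are combinations of conditional moments of polynomials, so they are $O(\langle z\rangle^C)$. At a degenerate cell, the mixed derivative in one horizontal and one vertical endpoint equals $\frac14\partial_x\partial_y\partial_r\log f=I(r)/4$. Moving both pairs of endpoints to those of the adjacent intervals proves (12) when the four cells are bounded.

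If $x$ is an extreme cutoff, take the difference in the $y$-direction only. This suffices because $1/(K\phi(x))\asymp\langle z\rangle^{-1}$. Extreme $y$ is symmetric. At the four corner cuts, bound each score directly.

**Step 2: the likelihood on $J$.** Let $E(z)$ be the bracket in (11) at $r=\theta$. On compact sets, Taylor's theorem gives $E=fL+o_p(n^{-1/2})$ uniformly. Express $E$ through the smallest quadrant. The gradient bound in the proof of Lemma 2 then gives $|E|\le Cm\langle z\rangle\varepsilon$, and the right side has mean at most $C\langle z\rangle\sqrt{f/n}$.

The bracket at general $r$ is $E(z)-\int_\theta^rf(\hat z;t)dt$. Hence (12) and Proposition 1 give, uniformly on $J$,
$$l'(r)/n=I(r)\{Y_n/\sqrt n-(r-\theta)\}+o_p(n^{-1/2}+|r-\theta|).$$
Put $\lambda_n(t)=l(\theta+t/\sqrt n)-l(\theta)$. It follows that $\lambda_n(t)=I(Y_nt-t^2/2)+o_p(1)$ locally uniformly, where $I=I(\theta)$. Also $\lambda_n(t)\le O_p(1)|t|-ct^2$ whenever $\theta+t/\sqrt n\in J$.

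**Step 3: the likelihood outside $J$.** We have
$$\{l(r)-l(\theta)\}/n=\mathrm{KL}(\hat p\,\|\,\hat\pi(\theta))-\mathrm{KL}(\hat p\,\|\,\hat\pi(r)).$$
The true table $\pi$ satisfies $\mathbb E\,\mathrm{KL}(\hat p\,\|\,\pi)\le K^2/n$. On the uniform scale, map the true cutoffs to the estimated ones piecewise linearly. The slopes are $1+O(n^{-1/5})$, and the log copula density changes by $O(n^{-1/5}\langle z\rangle)$. Jensen's inequality gives $\log\{\hat\pi(\theta)/\pi\}\ge-o(1)$ uniformly over cells. The first divergence is therefore $o_p(1)$.

Pinsker's inequality, applied to a quadrant at the cut nearest the origin, bounds the second divergence below by $c$ for all $r\notin J$, with probability tending to one. Thus $l(r)-l(\theta)\le-cn$ there.

**Step 4: the limit.** With $G_n(z)=\sqrt n\{\hat R(z)-\theta\}$,
$$\sqrt n(\hat R^A-\theta)=\frac{\sum_z\mu(z)G_ne^{\lambda_n(G_n)}}{\sum_z\mu(z)e^{\lambda_n(G_n)}}.$$
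By Steps 2 and 3, replacing $\lambda_n(t)$ by $I\cdot(Y_nt-t^2/2)$ changes both $e^{\lambda_n(t)}$ and $te^{\lambda_n(t)}$ by $o_p(1)$, uniformly in $t$. The resulting functions are bounded and Lipschitz, with $O_p(1)$ constants.

By (5) and Donsker's theorem, $(Y_n,G_n-Y_n)$ converges to the jointly Gaussian pair $(Y,D)$, uniformly on compact sets. Tightness of $\mu$ and the continuous mapping theorem give the limit $Y+\xi$.

**Step 5: independence and nondegeneracy.** The centered quadratic forms in $Z$ are the scores of the centered Gaussian family with unknown covariance. On this family, the population version of every base estimator equals the correlation. So the covariance of $\psi_z$ with a quadratic form does not depend on $z$. By Proposition 1, $\mathbb E[(\psi_z-\psi^*)\psi^*]=0$, and $Y$ is independent of $D$.

The functional $D\mapsto\xi$ is odd and is continuous under locally uniform convergence. Let $h$ be smooth and compactly supported with $\int hf=0$, and put $k=\partial_x\partial_y(fh)/f$. By (2) and Proposition 1, $\mathbb E[k(Z)(\psi_z-\psi^*)]=h(z)$. Hence $h$ and all its multiples lie in the Cameron–Martin space of $D$, and so in its support.

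If $\xi=0$ almost surely, then $\int he^{-th^2}g=0$ for all $t>0$. Differentiating at zero gives $\int h^3g=0$. This fails when $h$ is a tall narrow positive bump balanced by a fixed negative bump. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

Fix a pair and take $\kappa=11$. Each bound below holds with probability at least $1-C(nd)^{-4}$. Put
$$\hat\nu(z)=P_n(B_z)/4,\qquad\nu(z)=\mathbb P(B_z)/4,\qquad\zeta(z)=\min\{1,\Lambda^{11}/(nf)\}.$$
Both $\sum\nu$ and $\sum\hat\nu$ lie in $[1/4,1]$. By Lemma 3,
$$\sum\nu/f\le C\log K,\qquad\text{so}\qquad\sum\nu\zeta\le C\Lambda^{12}/n.$$
The sum $\sum\hat\nu\zeta$ is an average of independent variables in $[0,1]$. By Bernstein's inequality it is also $O(\Lambda^{12}/n)$. Thus (5) gives
$$\sum_z\hat\nu(z)\{\hat R(z)-\theta\}=\sum_{\mathcal R}\nu L+\sum_{\mathcal R}(\hat\nu-\nu)L+O(\Lambda^{12}/n).\tag{13}$$

The middle term equals $n^{-2}\sum_{i,i'}H(Z^{(i)},Z^{(i')})$, where $Z^{(i)}$ is the $i$th latent pair and
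$$H(u,u')=\sum_{z\in\mathcal R}\{\mathbb 1(u\in B_z)/4-\nu(z)\}\psi_z(u').$$
Since $|\psi_z|\le3/f$, the terms with $i=i'$ contribute at most $3\sum(\hat\nu+\nu)\zeta$, whatever their second arguments are.

For the other terms we use the inequality of de la Peña and Montgomery-Smith (1995): for an independent copy $\tilde Z$ of the sample and a universal $C$,
$$\mathbb P\Big(\Big|\sum_{i\ne i'}H(Z^{(i)},Z^{(i')})\Big|\ge t\Big)\le C\,\mathbb P\Big(C\Big|\sum_{i\ne i'}H(Z^{(i)},\tilde Z^{(i')})\Big|\ge t\Big).$$
After restoring its diagonal, the decoupled statistic is $\sum_{\mathcal R}(\hat\nu-\nu)\tilde L$. Condition on a second sample satisfying (5). The statistic is then a centered average of bounded independent variables, each with variance at most $\sum_{\mathcal R}\nu\tilde L^2\le C\Lambda^{12}/n$. Bernstein's inequality bounds it by $C\Lambda^{12}/n$. The middle term of (13) therefore has the same bound.

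Define $\Psi_{jk}=\sum_{\mathcal R}\nu(z)\psi_z/\sum_z\nu(z)$. Then
$$|\Psi_{jk}|\le C\log K,\qquad\|\Psi_{jk}\|_2\le C\int\langle z\rangle^5\sqrt f\,dz\le C.$$
Both $P_n\Psi_{jk}$ and $\sum(\hat\nu-\nu)$ are $O(\sqrt{\Lambda/n})$. Dividing (13) by $\sum\hat\nu$ and taking a union bound over pairs proves the expansion. Another application of Bernstein's inequality gives the max-norm rate.

Now let $K\to\infty$, and take any sequence of pairs whose correlations converge. Couple them by $Z_2=\theta Z_1+\sqrt{1-\theta^2}Z'$, so that $\psi_z$ is continuous in $L^2$ jointly in $(z,\theta)$. The measures $\nu$ converge weakly to $f\,dz$, and $\mathcal R$ eventually contains all cuts in any compact set. The last displayed integral controls the tails uniformly. Proposition 1 gives $\|\Psi_{jk}-\psi^*_{jk}\|_2\to0$. Compactness of $[-1+\delta,1-\delta]$ makes the convergence uniform over pairs. This proves Theorem 4.

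For the corollary, put $\boldsymbol E=\hat{\boldsymbol R}^F-\boldsymbol\Sigma$. Since $\boldsymbol v^T\boldsymbol\Sigma=\boldsymbol e_j^T/\Omega_{jj}$ and $\hat\beta_j=\beta_j=0$,
$$\hat{\boldsymbol v}^T(\hat{\boldsymbol R}^F\hat{\boldsymbol\beta}-\boldsymbol e_k)=\hat{\boldsymbol v}^T\boldsymbol E\hat{\boldsymbol\beta}+(\hat{\boldsymbol v}-\boldsymbol v)^T\boldsymbol\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\boldsymbol v^T\boldsymbol E\boldsymbol\beta+o_p(n^{-1/2}).$$
The vectors $\boldsymbol v$ and $\boldsymbol\beta$ have bounded $\ell_1$ norms. By Theorem 4 we may therefore replace $\boldsymbol E$ by
$$P_n\{\boldsymbol Z\boldsymbol Z^T-(\boldsymbol W\boldsymbol\Sigma+\boldsymbol\Sigma\boldsymbol W)/2\},\qquad\boldsymbol W=\operatorname{diag}(Z_1^2,\dots,Z_d^2).$$
Under $H_0$, the terms containing $\boldsymbol W$ vanish because $v_k=\beta_j=0$. What remains is the average of $(\boldsymbol v^T\boldsymbol Z)(\boldsymbol\beta^T\boldsymbol Z)$. The two factors are independent centered normal variables with variances $1/\Omega_{jj}$ and $\Omega_{kk}$. The central limit theorem completes the proof. ∎
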